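\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{The Detection Boundary for Differential Density Analysis in Single-Cell Genomics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Population-scale single-cell studies sequence many cells from each of a moderate number of individuals, and it is debated how far cells can stand in for individuals when two groups are compared. We answer this question for the hypothesis that two groups have the same mean expression distribution, each individual's distribution being an arbitrary random draw from its group. We construct tests whose level holds in finite samples for every pair of populations, and determine up to constants the smallest total variation difference that any such test can detect. For smooth densities the answer covers all numbers of individuals and cells and all levels of heterogeneity. For binned counts with bounded heterogeneity it covers any number of bins, and cell numbers that are unequal and informative. With $n$ nearly homogeneous individuals and $m$ cells from each, cells are as good as independent replicates exactly as long as $m=O(n)$. Beyond that point a slower rate, governed by $n^3m$, takes over, and eventually further cells are of no use. The loss is caused by types of individuals too rare to enter the sample, and it makes equality of mean densities polynomially harder to test than exchangeability of the groups.
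\end{abstract}

\section{Introduction}

Single-cell RNA sequencing (scRNA-seq) is now carried out on cohorts of hundreds of individuals, with hundreds or thousands of cells of a given type from each. Such data allow cases and controls to be compared in the whole distribution of expression across cells. They also contain two kinds of replicate. Cells from one individual are dependent, and treating them as independent produces false discoveries \cite{Squair,Zimmerman}. Pseudo-bulk methods avoid this by reducing each individual to one number per gene \cite{Murphy}, which discards the distribution. Ye, Qian and Li \cite{YQL} keep both levels. They regard each individual's distribution as an arbitrary random probability measure and compare the two mean densities by a Wald test built on the specially designed exponential families of \cite{ET}. Their guarantee is asymptotic, for a fixed number of moments and a fixed pair of populations. It leaves open the question behind both analysis and design: with $n$ individuals and $m$ cells from each, how small a difference in density can be detected by a test that is valid whatever the individuals are like?

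Existing optimality theory falls into two categories. The first treats \emph{independent samples} \cite{Ingster,CDVV,APS}, which corresponds to one cell per individual or to individuals known to be identical. The second gives each individual its own distribution but compares the \emph{averages over the individuals actually sampled} \cite{CKT,GPSV}. These averages usually differ even for two cohorts drawn from one population, so a rejection does not support a conclusion about the disease.

In this work, we find the detection boundary for the population-level hypothesis. Suppose that the difference of the mean densities has Sobolev smoothness $s>d/4$ in dimension $d$, and let $\tau^2$ be the mean chi-square divergence of an individual from its group. We show that the smallest detectable $L^1$ difference is of order
\begin{equation}\label{eq:rate}
\min\Big\{\frac{\tau}{\sqrt n},\ \sqrt{\frac{\tau}{n}},\ n^{-\frac{2s}{4s+d}}\Big\}
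+(nm)^{-\frac{2s}{4s+d}}
+\Big\{n^3m\log\Big(e+\frac mn\Big)\Big\}^{-\frac{s}{4s+d}}
+\frac1n .
\end{equation}
The first term is the cost of variation between individuals, and the second is the classical rate for $nm$ independent cells. The last two are present even when all individuals in a group are in fact identical. They take over from the second once there are more cells per individual than individuals, as in the simulations of \cite{YQL}, where $n=100$ and $300\le m\le1000$. We also find the boundary for binned counts with no smoothness, allowing cell numbers that vary and depend on the state of the individual.

Concretely, a type of individual with frequency below $1/n$ is usually absent from the sample, yet it can cancel an $L^1$ difference of order $1/n$ between the rest of the two populations. A valid test must tolerate such a difference, and a small concentrated difference can imitate a much larger diffuse one. Our upper bound shows that this tolerance is the only price of not knowing the heterogeneity. No fixed tolerance is enough for validity, since two cohorts from one population can have disjoint supports. We therefore compare a discrepancy between the groups with the same discrepancy between folds of one group, and prove that a bounded number of folds reveals the variation between individuals up to the contribution of a single individual.

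Several ingredients have earlier sources. Hiding rare mass goes back to Bahadur and Savage \cite{BS}, and the difference between exchangeability and equality of means is familiar for scalar data \cite{CR}. The closest work is on tolerant testing from independent samples \cite{CJKL,KMWB}, where the trade-off between tolerance and power was found up to logarithmic factors. Our discrepancy is modeled on the normalization in \cite{CJKL}. Because we need the cell-level bounds without logarithmic loss, we prove them here by the methods of unbiased approximation and moment matching \cite{LNS,WY,JHW}. The contribution of this paper is the two-level problem: the calibration across individuals, the tolerance that it forces, and the resulting boundaries.

\section{Modeling Multiple Individuals and Their Cells}

\subsection{Multi-sample Poisson Model}

We begin with expression recorded in $K\ge2$ bins. A bin may be a count value of one gene, an interval of normalized values, or a joint state of several genes.

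\begin{ass}\label{ass:model}
For $t=1,2$, the $n$ individuals of group $t$ are independent draws $(m_i,f_i)$ from a population $\cD_t$, and the groups are independent. Here $f_i$ is a probability vector on the bins, $0\le m_i\le M$, and $m^{(t)}=\E m_i\ge m$, where $1\le m\le M$ are known. Given these draws, the observed bin counts $s_{ik}\sim\Poi(m_if_{ik})$ are independent.
\end{ass}

Nothing else is assumed about $\cD_t$. In particular, the expected cell number $m_i$ is unobserved and may depend on $f_i$ and on the group. The group mean and the heterogeneity are
\[
f^{(t)}=\frac{\E(m_if_i)}{m^{(t)}},\qquad
\tau^2(\cD_t)=\E\Big\{\Big(\frac{m_i}{m^{(t)}}\Big)^2\sum_{k=1}^K\frac{(f_{ik}-f^{(t)}_k)^2}{f^{(t)}_k}\Big\},
\]
with $0/0=0$. The vector $f^{(t)}$ is what pooling the cells of a group estimates. It equals $\E f_i$ when cell numbers are uninformative.

\begin{rem}[Exact cell numbers]
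Suppose that individual $i$ has exactly $m_i\ge C\log(en)$ cells. Keeping $\Poi(m_i/2)$ of them gives Assumption~\ref{ass:model} with $m$ and $M$ halved, except with probability at most $2n(en)^{-C/6}$. The lower bounds below apply unchanged to exact numbers. The boundaries are therefore the same in that model.
\end{rem}

\subsection{Group Comparison and the Detection Boundary}

Let $\delta=f^{(1)}-f^{(2)}$ and fix $\alpha\in(0,1/4]$. A test is \emph{valid} if it rejects with probability at most $\alpha$ for every pair of populations satisfying
\[
H_0:\ f^{(1)}=f^{(2)}.
\]
The \emph{detection boundary} $\rho^*$ is the infimum of the $\rho$ for which some valid test has power at least $1-\alpha$ whenever $\|\delta\|_1>\rho$ and $\max_t\tau(\cD_t)\le\tau$. Thus $\rho^*\le2$. The bound $\tau$ describes where power is evaluated and does not restrict the null hypothesis. Write
\begin{equation}\label{eq:par}
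N=nm,\quad \eta=\max\Big\{\frac1{\sqrt N},\frac MN\Big\},\quad \ell=\log(eN\eta^2),\quad
\gamma=\max\Big\{\sqrt{\frac K{N\ell}},\frac K{N\ell}\Big\}.
\end{equation}
Unless stated otherwise, the constants $c$, $C$ and those implied by $\lesssim$ and $\asymp$ depend only on $\alpha$.

\section{Statistical Inference}

\subsection{Test Statistics based on Folds of Individuals}

Let $W^2=1+\ell/128$ and $\theta=\max\{1,W\sqrt{N/K}\}$. For $a,b\ge0$ put
\[
D(a,b)=|a-b|+\frac{a+b}{\theta}+\frac{\theta}{W^2},\qquad \psi(a,b)=\frac{(a-b)^2}{D(a,b)},
\]
and for vectors of intensities put $\Psi(a,b)=\sum_k\psi(a_k,b_k)$. This discrepancy is bounded by the $\ell_1$ distance, which limits the influence of rare individuals. It is also bounded by $\theta$ times the chi-square divergence, which limits the influence of ordinary variation. Up to constant factors it has an unbiased estimator.

\begin{proposition}[Variation between cells]\label{prop:cell}
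There is a function $\widehat G$ such that, for all $a,b\ge0$ and independent $U\sim\Poi(a)$, $V\sim\Poi(b)$,
\[
c\,\psi(a,b)\le\E\widehat G(U,V)\le C\psi(a,b),\qquad \Var\,\widehat G(U,V)\le C(a+b)N\eta^2 .
\]
The constants are absolute.
\end{proposition}

The test has three steps.
\begin{enumerate}
\item Form $2R+1$ disjoint folds, numbered $0,\dots,2R$, of $n'=\lfloor n/(2R+1)\rfloor$ individuals in each group. Let $N'=n'm/4$. From the pooled cells of each fold draw $\Poi(N')$ cells without replacement and record their bin counts.
\item Compare two folds with counts $U$ and $V$ by $S=\sum_k\widehat G(U_k,V_k)$. Let $S_0$ compare the two folds numbered $0$. Let $S_{t,r}$ compare folds $2r-1$ and $2r$ of group $t$, and let $S_*=\max\{0,\max_{t,r}S_{t,r}\}$. If some fold had too few cells, set all the statistics to zero.
\item Reject $H_0$ if $S_0>C_*(S_*+N\eta)$.
\end{enumerate}

For a fold of group $t$, with sums taken over the fold, define
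\begin{equation}\label{eq:fold}
T=\sum_i m_i,\quad \mu=n'm^{(t)},\quad A=\frac{N'\sum_i m_if_i}{\max(T,\mu/2)},\quad h_t=\E\Psi(A,N'f^{(t)}).
\end{equation}
Apart from an event of small probability, the counts of the fold are Poisson with mean $A$. The quantity $h_t$ measures how far a fold strays from its population, including the effect of individuals who are never seen. The next result shows that it can be read from the sample up to an additive term of order $M$.

\begin{proposition}[Variation between individuals]\label{prop:ind}
There are absolute constants $c,C>0$ with the following property. For every population with $h_t\ge CM$, two independent folds satisfy $\PP\{\Psi(A,A')\ge ch_t\}\ge c$.
\end{proposition}

\begin{theorem}[Finite-sample validity and power]\label{thm:valid}
There are constants $R,\eta_0,C_*,C$ such that the following hold for every pair of populations when $\eta\le\eta_0$.
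\begin{enumerate}
\item With probability at least $1-\alpha$, $S_0\le C_*(S_*+N\eta+N\|\delta\|_1)$. In particular, the test is valid.
\item The test has power at least $1-\alpha$ if $\Psi(N'f^{(1)},N'f^{(2)})\ge C(h_1+h_2+N\eta)$.
\end{enumerate}
\end{theorem}

The first part also gives a lower confidence bound for the effect size $\|\delta\|_1$. The test uses no knowledge of the heterogeneity.

\subsection{Minimax Properties}

\begin{theorem}[Boundary for binned counts]\label{thm:bins}
For all $n\ge1$, $1\le m\le M$, $K\ge2$ and $0\le\tau\le1$,
\[
\rho^*\asymp\min\Big\{1,\ \frac{\tau}{\sqrt n}+\eta+\sqrt{\eta\gamma}\Big\}.
\]
When $\eta\le\eta_0$, the test above attains this order simultaneously for all such $\tau$.
\end{theorem}

When $M\le\sqrt N$ and $\tau=0$, this is the boundary for $N$ independent cells. Cells therefore count as independent replicates as long as no individual can contribute more than about the square root of the total. For balanced designs, rearranging the formula gives the following.

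\begin{corollary}[Sample sizes]
Let $M\le2m$ and $\tau\le1$, so that $\ell\asymp\log(e+m/n)$. For $\rho$ below a small constant, the following conditions are necessary and sufficient, up to constants, for detecting differences of size $\rho$:
\[
n\gtrsim\frac{\tau^2}{\rho^2}+\frac1\rho,\qquad
nm\gtrsim\frac{\sqrt K}{\rho^2}+\frac{K^{2/3}}{\rho^{4/3}},\qquad
n^3m\ell\gtrsim\frac K{\rho^4},\qquad
n^2m\ell\gtrsim\frac K{\rho^2}.
\]
\end{corollary}

\begin{rem}[A floor on heterogeneity]
For $n\le m\le M\le2m$, the squared boundary is of order $(\tau^2+\gamma+1/n)/n$, capped at one. Every valid test must behave as though $\tau^2$ were at least $\gamma$. When $K\ge N\ell$, as can happen for joint states of several genes, this floor dominates for all $\tau\le1$.
\end{rem}

The floor disappears if the null hypothesis is narrowed.

\begin{proposition}[Narrower null hypotheses]\label{prop:narrow}
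Let $M/N$ be below a small constant, let $\tau\le1$, and suppose that $K\le N$ or $\tau=0$. Restrict the null hypothesis either to $\cD_1=\cD_2$, or to the pairs in $H_0$ with heterogeneity at most $\tau$. In both cases the boundary is of order
\[
\min\big\{1,\ \tau n^{-1/2}+K^{1/4}N^{-1/2}+K^{1/2}N^{-3/4}\big\}.
\]
\end{proposition}

The hypothesis $\cD_1=\cD_2$ is the one checked by permuting disease labels. Take $\tau=0$, $M=m$, a small fixed difference and a large fixed $n$. Exchangeability can then be rejected with $m\asymp K^{2/3}$ cells per individual, whereas equality of means needs $m\asymp K/\log K$. A test that attains the first rate cannot be valid for $H_0$, however well it is calibrated under permuted labels.

\subsection{Smooth Densities}

Now let expression take values in $[0,1]^d$. Each individual has a random density $f_i$ and $\Poi(m)$ cells drawn from it, so $M=m$, and sums over bins become integrals. Validity is still required for all pairs of populations with equal mean densities. Power is required when, in addition,
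\[
\|\delta\|_{H^s}\le B,\qquad \max_t\|f^{(t)}\|_\infty\le B,
\]
where $H^s$ is the $L^2$ Sobolev space. The individual densities need not be smooth or bounded.

\begin{theorem}[Boundary for smooth densities]\label{thm:smooth}
Let $s>d/4$ and $B\ge5$. For all $n\ge1$, $m\ge1$ and $0\le\tau\le\infty$, the detection boundary is of order \eqref{eq:rate}, with constants depending only on $(\alpha,s,d,B)$.
\end{theorem}

At $\tau=\infty$ the boundary is $n^{-2s/(4s+d)}$, which needs only one cell per individual. At $\tau=0$ and $n\ge2$ there are three regimes:
\[
\rho^*\asymp
\begin{cases}
(nm)^{-2s/(4s+d)}, & m\lesssim n,\\
\{n^3m\log(e+m/n)\}^{-s/(4s+d)}, & n\lesssim m\lesssim n^{1+d/s}/\log n,\\
1/n, & m\gtrsim n^{1+d/s}/\log n .
\end{cases}
\]
In the first, cells and individuals are interchangeable. In the second, multiplying the number of individuals by a factor is worth as much as multiplying the cells per individual by its cube, apart from the logarithm. In the third, only individuals matter.

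\section{Conclusion}

We have determined how the power of differential density analysis depends on the numbers of individuals and cells when nothing is assumed about the individuals under the null hypothesis. Besides variation between cells and variation among the sampled individuals, a third source of error comes from individuals who were not sampled. Its effect can be much larger than their share $1/n$ of the population.

Several questions remain. First, the constants in our tests are large and have not been optimized, so the results are statements about rates and not yet a calibrated procedure for practice. The sharp dependence on $\alpha$ would matter for genome-wide testing. Second, for unrestricted bin probabilities and large $\tau$, Theorem~\ref{thm:valid} still applies, but we have not identified the boundary. Finally, the tests in Theorem~\ref{thm:smooth} are tuned using $s$, and using $\tau$ when $\tau>1$. Their validity does not depend on these choices, and the cost in power of adapting to them is open.

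\section*{SUPPLEMENTARY MATERIALS}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Below, ``with high probability'' means with probability at least $1-\varepsilon$, for a small $\varepsilon$ that depends only on $\alpha$. The accompanying constants may depend on $\varepsilon$.

\section{Properties of the Discrepancy}

Define
\[
\Omega_b(x)=\sum_k\frac{x_k^2}{|x_k|+b_k/\theta+\theta/W^2},\qquad \Phi(\rho)=\frac{\rho^2}{\rho+\gamma}.
\]

\begin{lemma}\label{lem:psi}
(i) $\Psi$ is symmetric and jointly convex.

(ii) $\Omega_b$ is even and convex, $\Omega_b(zx)\le z^2\Omega_b(x)$ for $z\ge1$, and
\[
\tfrac12\Omega_b(a-b)\le\Psi(a,b)\le\Omega_b(a-b),\qquad
\Omega_b(x)\le\min\Big\{\|x\|_1,\ \theta\sum_kx_k^2/b_k\Big\}.
\]

(iii) $\Psi(a,b)\le8\{\Psi(a,e)+\Psi(e,b)\}$ for all nonnegative vectors $a,b,e$.

(iv) If $N'\asymp N$, then $\Psi(N'p,N'q)\gtrsim N\Phi(\|p-q\|_1)$ for probability vectors $p,q$.
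\end{lemma}

\begin{proof}
The function $x^2/(|x|+1)$ is convex, so its perspective $x^2/(|x|+y)$ is jointly convex. This gives the convexity claims. The rest of (ii) follows from $a+b\le2b+|a-b|$ and $\theta\ge1$. For (iii), work in one coordinate and assume by symmetry that $|e-b|\ge|a-b|/2$. Then $\psi(a,b)\le\Omega_b(a-b)\le4\Omega_b(e-b)\le8\psi(e,b)$. For (iv), let $\rho=\|p-q\|_1$. The Cauchy--Schwarz inequality gives
\[
\Psi(N'p,N'q)\ge\frac{(N'\rho)^2}{N'\rho+2N'/\theta+K\theta/W^2},
\]
and $N/\theta+K\theta/W^2\lesssim N\gamma$ because $W^2\asymp\ell$.
\end{proof}

\section{Proof of Proposition~\ref{prop:cell}}

We smooth $1/D$ on the square-root scale. For $v=(x,y)\in\mathbb R^2$ let $\widetilde D(v)=D(x^2,y^2)$. Then
\begin{equation}\label{eq:Dlow}
\widetilde D(v)\ge\max\{|x^2-y^2|,\ 2|v|/W,\ W^{-2}\}.
\end{equation}
The function $D$ is $2$-Lipschitz for the $\ell_1$ norm. If $|v'-v|=z/W$, the squared coordinates change by at most $2|v|z/W+z^2/W^2\le(z+z^2)\widetilde D(v)$ in that norm. Hence $\widetilde D(v')\le2(1+z)^2\widetilde D(v)$, and the same holds with $v$ and $v'$ exchanged. Also $|\nabla\widetilde D(v')|\le4|v'|$ almost everywhere. Therefore
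\begin{equation}\label{eq:temp}
\frac{1}{2(1+z)^2}\le\frac{\widetilde D(v)}{\widetilde D(v')}\le2(1+z)^2,\qquad
\Big|\nabla\frac1{\widetilde D}(v')\Big|\le\frac{16(|v|+1)(1+z)^5}{\widetilde D(v)^2}.
\end{equation}

Fix a probability density $\mathcal K$ on $\mathbb R^2$, even in each coordinate, whose Fourier transform is smooth and supported in the unit ball. By the Paley--Wiener theorem it is entire, with $|\mathcal K(v+iw)|\le C(1+|v|)^{-8}e^{|w|}$. Let $q$ be the convolution of $1/\widetilde D$ with $W^2\mathcal K(W\,\cdot)$. It is entire and even in each coordinate. By \eqref{eq:temp}, for real $v$ and $\zeta\in\mathbb C^2$,
\begin{equation}\label{eq:q}
q(v)\ge\frac c{\widetilde D(v)},\qquad
|q(v+\zeta)|\le\frac{Ce^{3W|\zeta|}}{\widetilde D(v)},\qquad
|\nabla q(v+\zeta)|\le\frac{C(|v|+1)e^{6W|\zeta|}}{\widetilde D(v)^2}.
\end{equation}
Thus $G(a,b)=(a-b)^2q(\sqrt a,\sqrt b)=\sum_{j,l}g_{jl}a^jb^l$ is entire of order at most $1/2$, and $G\asymp\psi$ on $[0,\infty)^2$. With $(U)_j$ the falling factorial, set
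\[
\widehat G(U,V)=\sum_{j,l}g_{jl}(U)_j(V)_l .
\]
This sum converges absolutely in $L^2$, since $j!\,l!\,|g_{jl}|$ and $\E(U)_j^2/j!$ grow at most geometrically. So $\E\widehat G=G(a,b)$, and Parseval's identity for the Charlier polynomials gives
\begin{equation}\label{eq:charlier}
\Var\,\widehat G=\sum_{j+l\ge1}\frac{a^jb^l}{j!\,l!}\{\partial_a^j\partial_b^lG(a,b)\}^2 .
\end{equation}

Fix $j,l$ with $r=j+l\ge1$, and let $v=(\sqrt a,\sqrt b)$. Take complex $a',b'$ with $|a'-a|\le\sqrt{aj}$ and $|b'-b|\le\sqrt{bl}$. Their square roots with nonnegative real part form a point $v+\zeta$ with $|\zeta|\le\sqrt r$. With $\Delta=a-b$ and $\Delta'=a'-b'$ we have $|\Delta'-\Delta|\le|v|\sqrt r$ and
\[
G(a',b')-G(a,b)=(\Delta'^2-\Delta^2)\,q(v+\zeta)+\Delta^2\{q(v+\zeta)-q(v)\}.
\]
By \eqref{eq:Dlow}, $|\Delta'^2-\Delta^2|\le|v|(2\sqrt r+Wr)\widetilde D(v)$. For the second term, use the gradient bound in \eqref{eq:q} if $|v|\ge1$. If $|v|<1$, use the middle bound and $\Delta^2/\widetilde D(v)\le|\Delta|\le|v|$. Altogether,
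\[
|G(a',b')-G(a,b)|\le C|v|e^{8W\sqrt r}.
\]
By Cauchy's estimate, the $(j,l)$ term of \eqref{eq:charlier} is at most $j!\,l!\,j^{-j}l^{-l}\le2^{2-r}$ times the square of this bound. Since $16W\sqrt r\le r/2+128W^2$ and $e^{1/2}<2$, summation gives $\Var\,\widehat G\le C(a+b)e^{128W^2}\le C(a+b)N\eta^2$. \qed

\section{Proof of Proposition~\ref{prop:ind}}

All constants in this proof are absolute. Write $f=f^{(t)}$, $a=N'f$, $h=h_t$ and
\[
Z_i=\frac{N'}{\mu}m_i(f_i-f),\qquad Z=\sum_iZ_i,\qquad X=\Psi(A,a),\qquad Y=\Omega_a(Z).
\]
The $Z_i$ are independent and centered, and $\|Z_i\|_1\le m_i/2$ because $N'\le\mu/4$.

\emph{Step 1: linearization.} Let $\mathcal E=\{\mu/2\le T\le2\mu\}$. Chernoff's bounds give $\PP(T<\mu/2)\le e^{-\mu/(8M)}$, and $\PP(T>x)\le e^{-x/(6M)}$ for $x\ge2\mu$. Hence
\begin{equation}\label{eq:bad}
\PP(\mathcal E^c)\le2e^{-\mu/(8M)},\qquad \E\{(\mu+T)^21_{\mathcal E^c}\}\le CM^2 .
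\end{equation}
Both $X$ and $Y$ are at most $\mu+T$. On $\mathcal E$ we have $A-a=(\mu/T)Z$, so Lemma~\ref{lem:psi}(ii) gives
\begin{equation}\label{eq:XY}
Y/8\le X\le4Y\quad\text{on }\mathcal E .
\end{equation}
It follows that $H:=\E Y+M\asymp h+M$ and $\E X^2\le C(\E Y^2+M^2)$.

\emph{Step 2: second moment.} The gauge $\|x\|=\inf\{z>0:\Omega_a(x/z)\le H\}$ is a norm. By Lemma~\ref{lem:psi}(ii),
\[
\|x\|\le\max\{1,\Omega_a(x)/H\},\qquad \Omega_a(x)\le H\max\{1,\|x\|^2\}.
\]
The first inequality gives $\E\|Z\|\le2$ and $\|Z_i\|\le1$. The Hoffmann-J{\o}rgensen inequality \cite[Theorem 6.20]{LT} states that sums of independent centered vectors satisfy $\E\|Z\|^4\le C\{(\E\|Z\|)^4+\E\max_i\|Z_i\|^4\}$ in any norm. So $\E\|Z\|^4\le C$ and $\E Y^2\le CH^2$. With Lemma~\ref{lem:psi}(iii),
\begin{equation}\label{eq:second}
\E\Psi(A,A')^2\le C(h+M)^2 .
\end{equation}

\emph{Step 3: first moment.} By symmetry among the individuals, $\E A=\E\{g(m_1)m_1f_1\}$, where
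\[
g(x)=n'N'\,\E\big[1/\max(x+m_2+\dots+m_{n'},\ \mu/2)\big].
\]
For $0\le x\le M$ we have $|g(x)-g(0)|\le4n'N'M/\mu^2\le M/m^{(t)}$. Thus $\E A$ is within $M$ of a multiple of $f$ in $\ell_1$. Its total mass is within $N'\PP(\mathcal E^c)\le CM$ of $N'$. Hence $\|\E A-a\|_1\le CM$. Lemma~\ref{lem:psi} and Jensen's inequality, conditionally on $A$, now give
\[
h\le8\,\E\Psi(A,\E A)+CM\le8\,\E\Psi(A,A')+CM .
\]
If $h\ge2CM$, then $\E\Psi(A,A')\ge h/16$. The Paley--Zygmund inequality and \eqref{eq:second} finish the proof. \qed

\section{Proof of Theorem~\ref{thm:valid} and the Upper Bound in Theorem~\ref{thm:bins}}\label{sec:upper}

Choose $R$ so that $(1-c)^R$ is small, with $c$ from Proposition~\ref{prop:ind}. Then choose $\eta_0$ small. Since $\eta\ge1/n$, this makes $n'\asymp n$ and $N'\asymp N$.

Given the individuals, the cells of a fold in random order are $\Poi(T)$ independent draws from $\sum_im_if_i/T$. On $\mathcal E$ we have $T\ge2N'$, so by Chebyshev's inequality the fold has too few cells with probability at most $3/N'$. In view of \eqref{eq:bad}, the counts of all the folds agree with high probability with independent Poisson vectors whose means are given by \eqref{eq:fold}. We work with the latter.

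As $\|A\|_1\le N$, Proposition~\ref{prop:cell} and Chebyshev's inequality show that, with high probability, each of the $2R+1$ comparisons satisfies
\begin{equation}\label{eq:S}
c\,\Psi(A,A')-CN\eta\le S\le C\Psi(A,A')+CN\eta .
\end{equation}
By Markov's inequality, with high probability every fold of group $t$ has $\Psi(A,N'f^{(t)})\le Ch_t$. Let $\Psi_0=\Psi(N'f^{(1)},N'f^{(2)})$ and $\bar h=h_1+h_2+N\eta$. Lemma~\ref{lem:psi}(iii) then gives
\begin{equation}\label{eq:three}
c\,\Psi_0-C\bar h\le S_0\le C(\Psi_0+\bar h),\qquad S_*\le C\bar h .
\end{equation}
By Proposition~\ref{prop:ind} and the choice of $R$, either $h_t\le CM\le CN\eta$, or with high probability one of the $R$ pairs in group $t$ has $\Psi(A,A')\ge ch_t$. With \eqref{eq:S} this gives $\bar h\le C(S_*+N\eta)$. Since $\Psi_0\le N\|\delta\|_1$, part 1 follows for large $C_*$. Part 2 follows from \eqref{eq:three}.

For the upper bound in Theorem~\ref{thm:bins} we may assume $\eta\le\eta_0$, since $\rho^*\le2$. In the notation of the previous section, $\E\sum_kZ_k^2/a_k\le N'\tau^2/n'$, and hence $\E\|Z\|_1\le N'\tau/\sqrt{n'}$. By Lemma~\ref{lem:psi}(ii),
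\begin{equation}\label{eq:EY}
\E Y\lesssim N\min\{\tau/\sqrt n,\ \theta\tau^2/n\}.
\end{equation}
If $\theta>1$, then $\theta\asymp1/\gamma$ and the right side is of order $N\Phi(\tau/\sqrt n)$. If $\theta=1$, it is at most $m\le N\eta$. Put $\rho_0=\tau/\sqrt n+\eta+\sqrt{\eta\gamma}$. Since $\Phi(\rho_0)\ge\eta/2$ and $h_t\lesssim\E Y+M$, we obtain $\bar h\lesssim N\Phi(\rho_0)$. The function $\Phi$ is increasing and $\Phi(z\rho_0)\ge z\Phi(\rho_0)$ for $z\ge1$. By Lemma~\ref{lem:psi}(iv), the condition in part 2 holds when $\|\delta\|_1\ge C\rho_0$. \qed

\section{Proof of the Lower Bound in Theorem~\ref{thm:bins}}\label{sec:lower}

Let $\varepsilon=1/20$. Let $P_{p,q}$ be the law of the data when every individual is $(m,p)$ in group 1 and $(m,q)$ in group 2. These populations have no heterogeneity.

\emph{Step 1: unsampled individuals.} We claim that a valid test rejects under $P_{p,q}$ with probability at most $\alpha+2\varepsilon$ whenever
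\begin{equation}\label{eq:tol}
\|p-q\|_1\le\varepsilon\min\{1,M/N\}.
\end{equation}
In group $t$, replace each individual with probability $\varepsilon/n$ by $(M,g_t)$. The share of cells from such individuals is
\[
w=\frac{\varepsilon M/n}{(1-\varepsilon/n)m+\varepsilon M/n}\ge\frac\varepsilon2\min\{1,M/N\}\ge\tfrac12\|p-q\|_1 .
\]
Take
\[
g_1=\frac{1-w}w(q-p)_++zp,\quad g_2=\frac{1-w}w(p-q)_++zp,\quad z=1-\frac{1-w}{2w}\|p-q\|_1\ge0 .
\]
These are probability vectors, and both group means equal $(1-w)\max(p,q)+wzp$. So $H_0$ holds. No individual is replaced with probability at least $1-2\varepsilon$, which proves the claim. In particular, $\rho^*\gtrsim\min\{1,M/N\}$.

\emph{Step 2: the standard terms.} On two bins let $f_i=(1/2+\tau\zeta_i/4,\ 1/2-\tau\zeta_i/4)$ with random signs $\zeta_i$, and let $m_i=m$. The heterogeneity is at most $\tau$. Changing $\E\zeta_i$ from $0$ to $\varepsilon/\sqrt n$ in one group changes the law of the signs by at most $\varepsilon$ in total variation. Hence $\rho^*\gtrsim\tau/\sqrt n$.

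By \cite{CDVV}, distinguishing $p=q$ from $\|p-q\|_1\ge\rho$ with error probability $1/3$ needs at least a constant times $\max\{K^{1/2}\rho^{-2},K^{2/3}\rho^{-4/3}\}$ independent samples. Applied to $P_{p,q}$, this gives
\[
\rho^*\gtrsim\min\{1,\ K^{1/4}N^{-1/2}+K^{1/2}N^{-3/4}\}.
\]
It remains to show $\rho^*\gtrsim\min\{1,\sqrt{\eta\gamma}\}$. The bounds so far imply this unless $N\eta^2$ is large, $\eta=M/N$ is small and $\gamma\ge\eta$. We assume these conditions. They make both $N$ and $K$ large.

\emph{Step 3: two priors.} Put $L=\lceil\ell\rceil+1$, $K'=\min\{K-1,\lfloor NL/\eta\rfloor\}$ and $\lambda=N/K'$. Let $\beta$ be a small absolute constant, and let $\kappa$ be a much smaller one. Implied constants below do not depend on $\kappa$.

Let $I=[\beta^2/L,\ \beta^2L]$ and $0\le y_0<\beta^2/L$. By the extremal property of Chebyshev polynomials, every polynomial $Q$ of degree at most $L$ satisfies
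\[
|Q(y_0)|\le\Big(\frac{L+1}{L-1}\Big)^L\sup_I|Q|\le9\sup_I|Q|.
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\pi$ on $I$, of total variation at most $9$, with $\int Q\,d\pi=Q(y_0)$ for all such $Q$. We use it to define a signed measure $\nu$ on the line and a signed measure $\Xi$ on pairs of intensities $(a,b)$. A unit mass at $x$ is written $[x]$.

\emph{Case I: $\lambda\ge1/L$.} Let $u^2=\kappa\eta\sqrt{\lambda/L}$ and $y_0=u^2$. Then $u^2\le\lambda$. Also $y_0<\beta^2/L$, because $\eta\sqrt{\lambda L}\asymp\eta/\gamma\le1$. Set
\[
\nu=\frac{[u]+[-u]}2-u^2\int\frac{[\sqrt y]+[-\sqrt y]}{2y}\,\pi(dy).
\]
Let $\Xi$ be the image of $\nu$ under $\Gamma(x)=((\sqrt\lambda+x)^2,(\sqrt\lambda-x)^2)$. Put $o=(\lambda,\lambda)$ and $v=4u\sqrt\lambda$.

\emph{Case II: $\lambda<1/L$.} Let $u^2=\kappa\eta\lambda/L$ and $y_0=u$. Then $y_0<\beta^2/L$. Also $u\le\lambda$, because $\lambda L\ge\eta$. Set
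\[
\nu=[u]-u^2x^{-2}\pi(dx).
\]
Let $\Xi$ be the sum of the images of $\nu$ under $x\mapsto(x,0)$ and $x\mapsto(0,x)$, minus its image under $x\mapsto(x,x)$. Put $o=(0,0)$ and $v=u$.

In both cases $\int x^j\,d\nu=0$ for $2\le j\le L$, and $\int x^2\,d|\nu|\le10u^2$. The measure $\Xi$ has total variation at most $30$ and is invariant under exchanging $a$ and $b$. Moreover,
\begin{equation}\label{eq:v}
v/\lambda\asymp\sqrt\kappa\,\min\{1,\sqrt{\eta\gamma}\}.
\end{equation}
As in \cite{CDVV}, we add bins on which the groups agree. If $\lambda<L$, let $\omega$ be $\min(\lambda,1)/4$ times the law of $(E,E)$, with $E$ standard exponential. Otherwise let $\omega=0$. Let $\Pi_1$ and $\Pi_0$ be $\Xi^+/120+\omega$ and $\Xi^-/120+\omega$, each completed to a probability measure by an atom at $o$. That atom has mass at least $1/2$.

Write $\Delta=a-b$. Under $\Pi_0$, only the part coming from $\pi$ has $\Delta\ne0$. It gives $\E|\Delta|\lesssim u^2\sqrt{\lambda L}$ in Case I and $\E|\Delta|\lesssim u^2L$ in Case II. We thus have $\E(a+b)\lesssim\lambda$ under both priors, and
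\begin{equation}\label{eq:priors}
\E_0|\Delta|\lesssim\kappa\eta\lambda,\qquad
\Pi_1(|\Delta|=v)\ge\tfrac1{120},\qquad \E_1\Delta=0,\qquad \E_1\Delta^2\lesssim v^2 .
\end{equation}

\emph{Step 4: the priors cannot be distinguished.} Let $\Poi(a,b)$ denote the joint mass function of two independent Poisson counts, let $P_j=\int\Poi(a,b)\,d\Pi_j$, and let $\|\cdot\|$ be the norm of $\ell^2(1/P_0)$. We have $P_0\ge\Poi(o)/2$. If $\lambda<L$, integrating over $\omega$ also gives $P_0(j,l)\ge\min(\lambda,1)\,3^{-j-l}/12$. Summing the series, for complex $a,b$,
\begin{equation}\label{eq:norms}
\|\Poi(a,b)\|^2\le
\begin{cases}
2\exp\{(|a-\lambda|^2+|b-\lambda|^2)/\lambda\},&\lambda\ge L,\\
12\exp\{6(|a|+|b|)\}/\min(\lambda,1),&\lambda<L .
\end{cases}
\end{equation}
In Case I let $F(x)=\Poi(\Gamma(x))$ and $x_0=\sqrt L$. In Case II let $F(x)=\Poi(x,0)+\Poi(0,x)-\Poi(x,x)$ and $x_0=L$. Then
\[
P_1-P_0=\frac1{120}\int\{F(x)-F(0)\}\,\nu(dx).
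\]
By \eqref{eq:norms}, $\|F(x)\|\le e^{CL}\min(\lambda,1)^{-1/2}$ for complex $|x|\le x_0$, with $C$ absolute. Cauchy's formula bounds the $j$th Taylor coefficient of $F$ by this quantity times $x_0^{-j}$. The term $j=1$ contributes nothing, since $\nu$ is symmetric in Case I and $F'(0)=0$ in Case II. The terms $2\le j\le L$ integrate to zero. As $\nu$ is supported in $|x|\le\beta x_0$, for small $\beta$ we get
\[
\|P_1-P_0\|\le\frac{u^2e^{CL}}{\sqrt{\min(\lambda,1)}}\sum_{j>L}\beta^{j-2}
\lesssim\frac{u^2e^{-L}}{\sqrt{\min(\lambda,1)}} .
\]
In both cases $K'u^4/\min(\lambda,1)\le\kappa^2N\eta^2\le\kappa^2e^L$. Hence $K'\chi^2(P_1\|P_0)\lesssim\kappa^2$. For small $\kappa$, the $K'$-fold products of $P_0$ and $P_1$ are within $\varepsilon$ in total variation.

\emph{Step 5: passage to populations.} Draw $(a_k,b_k)$, $k\le K'$, independently from one of the priors, and add a spare bin with both intensities $2N$. Let $p=a/\|a\|_1$ and $q=b/\|b\|_1$. Both norms are at least $2N$. From Poisson counts with means $a$ and $b$ we can therefore draw $\Poi(N)$ cells per group, except with probability $6/N$. Assigning these cells to individuals uniformly at random produces $P_{p,q}$. So the two mixtures of the laws $P_{p,q}$ are within $2\varepsilon$ in total variation.

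Under $\Pi_0$, \eqref{eq:priors} gives $\|p-q\|_1\le\|a-b\|_1/N\lesssim\kappa\eta$ with probability at least $1-\varepsilon$. For small $\kappa$ this implies \eqref{eq:tol}. A valid test therefore rejects with probability at most $\alpha+3\varepsilon$ under the $\Pi_0$ mixture, and at most $\alpha+5\varepsilon$ under the $\Pi_1$ mixture.

Under $\Pi_1$, \eqref{eq:priors} and the inequalities of Markov and Chebyshev give, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:alt}
\|a-b\|_1\ge\frac{K'v}{240},\qquad
\|a-b\|_2+\big|\|a\|_1-\|b\|_1\big|\lesssim\sqrt{K'}\,v,\qquad \|a\|_1\lesssim N .
\end{equation}
On this event, since $K'$ is large,
\[
\|p-q\|_1\ge\frac{\|a-b\|_1-|\|a\|_1-\|b\|_1|}{\|a\|_1}\gtrsim\frac v\lambda .
\]
As $\alpha+5\varepsilon<1-\alpha-\varepsilon$, no valid test has power $1-\alpha$ at this separation. Now \eqref{eq:v} completes the proof. \qed

\section{Proof of Proposition~\ref{prop:narrow}}

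The null populations in Step 2 of Section~\ref{sec:lower} belong to both narrower hypotheses, which gives the lower bound.

For the upper bound, build the statistics with $\eta$ replaced by $N^{-1/2}$ in \eqref{eq:par}, and take $R\ge2/\alpha$. The Poisson approximation and \eqref{eq:S} remain true. By \eqref{eq:XY} and \eqref{eq:EY}, with high probability every fold has $\Psi(A,N'f^{(t)})\lesssim N\Phi(\tau/\sqrt n)$. Here we used that $\theta>1$ when $K\le N$. Thus \eqref{eq:three} holds with $\bar h=N\Phi(\tau/\sqrt n)+\sqrt N$.

If the heterogeneity is bounded under the null, reject when $S_0>C\bar h$. If the null is $\cD_1=\cD_2$, reject when $S_0>S_*$. In the latter case $S_0,S_{1,1},\dots,S_{1,R}$ are independent and identically distributed in the Poisson approximation, so the level is at most $1/(R+1)+\varepsilon\le\alpha$. The power of both tests follows from Lemma~\ref{lem:psi}(iv) as in Section~\ref{sec:upper}. \qed

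\section{Proof of Theorem~\ref{thm:smooth}}

Constants may now depend on $(\alpha,s,d,B)$. Put $r=\{\eta^2/(N\ell)\}^{s/(4s+d)}$. Since $\ell\le N\eta^2$, we have $r\ge N^{-2s/(4s+d)}$, and $\eta+r$ has the order of the last three terms of \eqref{eq:rate} together.

\subsection{Binning}

Let $j_0=\lfloor s\rfloor+1$, let $J\ge2$ be a multiple of $j_0$, and divide $[0,1]^d$ into $K=J^d$ equal cubes. Binning preserves $H_0$ and does not increase the heterogeneity. The vector $\delta_K$ of integrals of $\delta$ over the bins satisfies
\begin{equation}\label{eq:bin}
\|\delta_K\|_1\ge c\|\delta\|_1-CJ^{-s}.
\end{equation}
This is the $L^1$ form of an inequality used in \cite{APS}. To prove it, group the bins into cubic blocks of $j_0^d$. By \cite{DS}, $\delta$ is within $CJ^{-s}$ in $L^2$ of a function that is a polynomial of degree less than $j_0$ on each block. The integral of such a polynomial over a bin is a polynomial in the position of the bin, with proportional leading part. It cannot vanish on a grid of $j_0^d$ points unless the original polynomial is zero. Equivalence of norms in finite dimension gives \eqref{eq:bin}.

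\subsection{Upper Bound for $\tau\le1$}

Take $J\asymp r^{-1/s}$. Then $K\lesssim N^{2d/(4s+d)}$, and this exponent is below one. Hence $\gamma\asymp\sqrt{K/(N\ell)}$ and $\sqrt{\eta\gamma}\asymp r$. The bound follows from Theorem~\ref{thm:bins} and \eqref{eq:bin}.

\subsection{Upper Bound for $\tau>1$}

Here \eqref{eq:rate} is of order
\[
\rho_0=\min\{\sqrt{\tau/n},\ n^{-2s/(4s+d)}\}+N^{-2s/(4s+d)},
\]
because its third term is at most the second if $m\le n$, and at most $n^{-1/2}$ if $m>n$. We may assume $n\ge4$. Take $J\asymp\rho_0^{-1/s}$, so that $K\log(eK)\lesssim N$, and regard all densities as binned. The binned heterogeneity is at most $\bar\tau=\min(\tau,\sqrt K)$, since $\E f_{ik}^2\le f_k^{(t)}$. Let
\[
\sigma=\bar\tau/n+\sqrt K/N\lesssim\rho_0^2,\qquad Q=K\|\delta_K\|_2^2\ge\|\delta_K\|_1^2 .
\]
By \eqref{eq:bin}, it suffices to find a valid test with power $1-\alpha$ when $Q\ge C\sigma$. In the manner of \cite{KR}, we learn a direction from half of the individuals and test it on the other half.

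Let $X$ be $K/m$ times the difference between the two groups' average count vectors in the first half. Let $\phi$ be $X$ clipped coordinatewise to $[-\Lambda,\Lambda]$, where $\Lambda=C_1n\sigma$. Pair the remaining individuals across the groups. For the $i$th pair let $Y_i$ be the difference between the two averages of $\phi$ over their cells, an empty average being zero. Given $\phi$, the $Y_i$ are independent and identically distributed, with $|Y_i|\le2\Lambda$ and $\E Y_i=(1-e^{-m})\langle\phi,\delta_K\rangle$. The empirical Bernstein inequality \cite[Theorem 4]{MP} gives, with probability at least $1-\alpha$,
\begin{equation}\label{eq:bern}
\overline Y-\E Y_1\le C\Big\{\big(\overline{Y^2}/n\big)^{1/2}+\Lambda/n\Big\}.
\end{equation}
Rejecting when $\overline Y$ exceeds the right side is therefore valid.

For the power, let $\Sigma=\sum_t\{\E_{\cD_t}f_if_i^\top+\mathrm{diag}(f^{(t)})/m\}$. Then $\E X=K\delta_K$, $\mathrm{Cov}(X)\preceq CK^2\Sigma/n$ and $\E(Y_1^2\mid\phi)\lesssim\phi^\top\Sigma\phi$. By Jensen's inequality, $\E f_if_i^\top\preceq\mathrm{diag}(f^{(t)})\preceq(B/K)I$. The trace of $\E f_if_i^\top$ is at most $B(1+\bar\tau^2)/K$. Hence $\|\Sigma\|_{\rm op}\lesssim1/K$ and $\|\Sigma\|_F\lesssim n\sigma/K$. It follows that, with high probability,
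\[
\langle X,\delta_K\rangle\ge Q-C\sqrt{Q/n},\qquad X^\top\Sigma X\lesssim Q+n\sigma^2 .
\]
To control the clipping, let $\bar f^{(t)}$ be the average of the $f_i$ in the first half of group $t$, and let $\xi_k=K\sum_t|\bar f_k^{(t)}-f_k^{(t)}|$. With high probability, $\|\xi\|_2^2\lesssim K\bar\tau^2/n\le Kn\sigma^2$. Also with high probability, each pooled count is at most twice its conditional mean plus $C\log(eK)$, so $|X_k|\le2\xi_k+C$ for all $k$. Since $n\sigma\ge1$, for large $C_1$ every clipped coordinate has $\Lambda<|X_k|\le4\xi_k$. Thus
\[
\|X-\phi\|_2^2\le16\|\xi\|_2^2\lesssim Kn\sigma^2,\qquad \|X-\phi\|_1\le16\|\xi\|_2^2/\Lambda\lesssim K\sigma .
\]
As $\|\delta_K\|_\infty\le B/K$, we obtain $\langle\phi,\delta_K\rangle\ge Q-C(\sqrt{Q/n}+\sigma)$ and $\phi^\top\Sigma\phi\lesssim Q+n\sigma^2$. With high probability, then, $\overline Y\ge cQ-C(\sqrt{Q/n}+\sigma)$, while the right side of \eqref{eq:bern} is at most $C(\sqrt{Q/n}+\sigma)$. Since $1/n\le\sigma$, the test rejects when $Q\ge C\sigma$.

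\subsection{Lower Bounds}

We embed binned populations by replacing each bin with a fixed density. The resulting data can be simulated from the binned data, so indistinguishability is preserved. Two smooth densities with disjoint supports, bounded by $4$, carry over the bounds $1/n$ and $\min(\tau,1)/\sqrt n$ from Steps 1 and 2 of Section~\ref{sec:lower}. The Sobolev constraint holds after the differences are shrunk by a constant factor.

Next, fix a smooth density $\varphi\le2$ with compact support in $(0,1)^d$, and let $\varphi_k$ be its rescaling to a density on the $k$th of $K'=J^d$ cubes. Then
\begin{equation}\label{eq:bump}
\Big\|\sum_kx_k\varphi_k\Big\|_{H^s}\lesssim J^s\sqrt{K'}\,\|x\|_2 ,
\end{equation}
by scaling for integer $s$ and by interpolation in general.

For even $K'$, Paninski \cite{Paninski} shows that $c\sqrt{K'}/\rho^2$ samples cannot distinguish the uniform distribution from the vectors $p_k=(1\pm\rho)/K'$ with balanced random signs. Let an individual have density $\varphi_k$ with probability $p_k$ in group 1 and $1/K'$ in group 2. The squared heterogeneity is $K'-1$, and the data are no more informative than the $n$ labels $k$ in each group. Take the largest even $J$ with $K'\le\min\{\tau^2,n^{2d/(4s+d)}\}$, and take $\rho=c(K')^{1/4}n^{-1/2}$. The mean densities are at most $4$, and \eqref{eq:bump} gives the Sobolev constraint. This proves the bound $\min\{\sqrt{\tau/n},n^{-2s/(4s+d)}\}$ for $\tau\ge1$. If no such $J$ exists, that bound is $O(n^{-1/2})$ and is already proved. Giving every individual the density $\sum_kp_k\varphi_k$ instead, with $K'\asymp N^{2d/(4s+d)}$, yields the classical bound $N^{-2s/(4s+d)}$.

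It remains to show $\rho^*\gtrsim r$ when $n$ and $N\eta^2$ are large and $r\ge C\eta$. Apply Steps 3--5 of Section~\ref{sec:lower} with $K'=J^d$ and $J\asymp r^{-1/s}$. Here $\lambda\ge L$, so we are in Case I with $\omega=0$, and $a_k,b_k\le4\lambda$ for $k\le K'$. Replace bin $k$ by $\varphi_k$ and the spare bin by the uniform density. Since $p_k,q_k\le2/K'$ for $k\le K'$, the densities under the alternative are at most $5$. Write
\[
p_k-q_k=\frac{a_k-b_k}{\|a\|_1}+b_k\Big(\frac1{\|a\|_1}-\frac1{\|b\|_1}\Big).
\]
On the event \eqref{eq:alt}, this identity and \eqref{eq:bump} give $\|\delta\|_{H^s}\lesssim J^sv/\lambda$. By \eqref{eq:v}, $v/\lambda\asymp\sqrt\kappa\,r$. For small $\kappa$ the alternatives therefore satisfy $\|\delta\|_{H^s}\le B$ and $\|\delta\|_1\gtrsim\sqrt\kappa\,r$, and no valid test detects them. \qed

\begin{thebibliography}{99}

\bibitem{APS} Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. \emph{J. Nonparametr. Stat.} 30, 448--471.

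\bibitem{BS} Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.

\bibitem{CKT} Cai, T. T., Ke, Z. T. and Turner, P. (2023). Testing high-dimensional multinomials with applications to text analysis. arXiv:2301.01381.

\bibitem{CJKL} Canonne, C. L., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. \emph{Proc. COLT}. arXiv:2106.13414.

\bibitem{CDVV} Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. \emph{Proc. SODA}, 1193--1203.

\bibitem{CR} Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. \emph{Ann. Statist.} 41, 484--507.

\bibitem{DS} Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.} 34, 441--463.

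\bibitem{ET} Efron, B. and Tibshirani, R. (1996). Using specially designed exponential families for density estimation. \emph{Ann. Statist.} 24, 2431--2461.

\bibitem{GPSV} Garg, S., Pabbaraju, C., Shiragur, K. and Valiant, G. (2023). Testing with non-identically distributed samples. arXiv:2311.11194.

\bibitem{Ingster} Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. \emph{Math. Methods Statist.} 2.

\bibitem{JHW} Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. \emph{IEEE Trans. Inform. Theory} 64, 6672--6706.

\bibitem{KMWB} Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

\bibitem{KR} Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30, 683--711.

\bibitem{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

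\bibitem{LNS} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

\bibitem{MP} Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. \emph{Proc. COLT}.

\bibitem{Murphy} Murphy, A. E. and Skene, N. G. (2022). A balanced measure shows superior performance of pseudobulk methods in single-cell RNA-sequencing analysis. \emph{Nat. Commun.} 13, 7851.

\bibitem{Paninski} Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory} 54, 4750--4755.

\bibitem{Squair} Squair, J. W. et al. (2021). Confronting false discoveries in single-cell differential expression. \emph{Nat. Commun.} 12, 5692.

\bibitem{WY} Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62, 3702--3720.

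\bibitem{YQL} Ye, H., Qian, Z. and Li, H. (2025). Differential density analysis in single-cell genomics using specially designed exponential families. arXiv:2510.24948.

\bibitem{Zimmerman} Zimmerman, K. D., Espeland, M. A. and Langefeld, C. D. (2021). A practical solution to pseudoreplication bias in single-cell studies. \emph{Nat. Commun.} 12, 738.

\end{thebibliography}

\end{document}
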